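# ALL-TIME DYNAMICS AND FLUCTUATIONS OF GRADIENT FLOW FOR RANK-ONE MATRIX DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering a rank-one signal from a noisy rectangular matrix is a basic test case for gradient methods. Zhuang & Song (2026) showed that the inner products between the gradient flow and the signal converge to explicit curves on every bounded time interval. They gave no rate and left the fluctuations open. We remove the restriction on time and determine the size and the law of the error. Under the same fourth moment assumption, convergence is almost surely uniform on $[0,\infty)$, except for one line of initial overlaps above the Baik–Ben Arous–Péché (BBP) threshold. When all moments are finite, we prove a single error bound for all times and all initial points, valid through the critical window. For Gaussian noise or delocalized vectors, we prove a functional central limit theorem and deduce that the error has four regimes. It is of order $n^{-1/2}$ above the threshold, $n^{-1/6+o(1)}$ at the threshold, and of order one on the exceptional line. Below the threshold it obeys a law of the iterated logarithm with an explicit constant.

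## 1 INTRODUCTION

In rank-one matrix denoising, one observes a signal $\lambda u^*v^{*\top}$ in additive noise and estimates the two directions. Gradient flow on the quadratic loss is a natural algorithm for this task. In high dimensions its accuracy follows a deterministic learning curve, which can be used, for instance, to choose a stopping time.

To use the curve at a given dimension, one needs to know how long it remains valid and how far a single run deviates from it. A limit theorem on a fixed time interval answers neither question. This work addresses both.

### 1.1 RELATED WORKS

The top singular vectors are informative only above the BBP threshold (Baik et al., 2005). Their fluctuations above it were found by Bao et al. (2021). For eigenvectors near the threshold in related models, see Bloemendal et al. (2016) and Bao et al. (2026). These results concern the endpoint of the flow.

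Bodin & Macris (2021) computed the learning curve of the spiked Wigner model at fixed times, and Liang et al. (2022) treated Langevin dynamics. Our starting point is Theorem 1 of Zhuang & Song (2026), which covers the rectangular model on $[0,T]$. Its proof uses Grönwall's lemma, so the constants grow at least exponentially with $T$.

The closest long-time result known to us is by Chen et al. (2026). They study randomly initialized Langevin and gradient iterations in the Wigner model at a fixed supercritical signal-to-noise ratio (SNR). They prove recovery in $O(\log n)$ steps, after which the overlap approaches its limit up to an error $n^{-1/2+\varepsilon}$. In physics, Fyodorov et al. (2015) and Barbier et al. (2021) studied the loss of self-averaging at times of order $n^{2/3}$ in the spherical spin glass. De Freitas Pimenta & Stariolo (2023) examined a spiked version.

Several of our tools are borrowed:

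- Solving a spherical quadratic flow by a matrix exponential is classical (Cugliandolo & Dean, 1995).
- The main random matrix input is the local law of Knowles & Yin (2017). We treat the outlier by contour integration, as in Bloemendal et al. (2016).
- The cumulant expansion goes back to Khorunzhy et al. (1996). Bao et al. (2021) and Yang (2020) proved central limit theorems for finitely many generalized resolvent entries, and a third-moment shift already appears in the former.
- We need a coupling over all mesoscopic edge scales at once. For this we combine Gaussian interpolation with Strassen's theorem, following Chernozhukov et al. (2014).

### 1.2 CONTRIBUTIONS

- We extend Theorem 1 of Zhuang & Song (2026) to $T=\infty$ under its original assumptions, and identify the one case where the extension fails (Theorem 1).
- We bound the error at all times, with explicit dependence on the distances to the threshold and to the exceptional line (Theorem 2).
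- We couple the rescaled error with an explicit Gaussian process (Theorem 3). Under Assumptions 3 and 4 below, this solves the fluctuation problem posed in their Section 5.
- We prove matching lower bounds, a law of the iterated logarithm, and an escape law on the exceptional line (Theorem 4).

### 1.3 NOTATIONS AND ORGANIZATION

**Notations:** We write $x\lesssim y$ if $x\le Cy$ with $C$ independent of $n$, $t$ and $z$, and $x\asymp y$ if also $y\lesssim x$. We write $x\prec y$, or $x=O_\prec(y)$, if for all $\varepsilon,D>0$ and large $n$ we have $|x|\le n^\varepsilon y$ with probability at least $1-n^{-D}$. Such bounds hold simultaneously in $t$ and $z$. Throughout, $\tau=1+t$, $h\in\{u,v\}$, and $\mathbf 1$ is the all-ones vector.

**Organization:** Section 2 fixes the model, Section 3 states the theorems, and Section 4 lists what remains open. All proofs are in the appendices.

## 2 PROBLEM SETUP

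Let $u^*,u_0\in\mathbb R^p$ and $v^*,v_0\in\mathbb R^n$ be deterministic unit vectors. We observe
$$X=Z+\lambda u^*v^{*\top}.\tag{1}$$
The gradient flow of $\frac12\|X-uv^\top\|_F^2$ on the product of the unit spheres is
$$\dot u_t=(I-u_tu_t^\top)Xv_t,\qquad \dot v_t=(I-v_tv_t^\top)X^\top u_t.\tag{2}$$
Put $q_u(t)=\langle u^*,u_t\rangle$, $q_v(t)=\langle v^*,v_t\rangle$, $\alpha_h=q_h(0)$ and $c=p/n$.

**Assumption 1.** *The parameters $c,\lambda,\alpha_u,\alpha_v$ may depend on $n$ and converge. The limits of $c$ and $\lambda$ lie in $(0,\infty)$.*

**Assumption 2.** *The variables $\sqrt nZ_{ij}$ come from one infinite i.i.d. array with mean $0$, variance $1$ and finite fourth moment.*

These two assumptions are always in force. The quantitative results use one or both of the following.

**Assumption 3.** *All moments of $\sqrt nZ_{11}$ are finite.*

**Assumption 4.** *The limits of $\alpha_u,\alpha_v$ lie in $(-1,1)$. Either $Z$ is Gaussian, or all coordinates of $u^*,v^*,u_0,v_0$ are $O(n^{-\varepsilon_0})$ for some $\varepsilon_0>0$.*

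Define
$$E=1+\sqrt c,\qquad \theta=\frac{\sqrt{(1+\lambda^2)(c+\lambda^2)}}{\lambda},\qquad d=\frac{\lambda^2}{\sqrt c}-1,\qquad \gamma=\frac{\alpha_u}{\sqrt{\lambda^2+c}}+\frac{\alpha_v}{\sqrt{\lambda^2+1}}.\tag{3}$$
The BBP threshold is $d=0$. The edge of the noise spectrum is $E$, and for $d>0$ there is an outlier near $\theta$. Set $\Delta=\theta-E$ if $d>0$ and $\Delta=0$ otherwise. The limits of $d$ and $\gamma$ are denoted $d_\infty$ and $\gamma_\infty$. Finally, let
$$\mu_t=|d|+\tau^{-1/2}.$$

## 3 MAIN RESULTS

### 3.1 LEARNING DYNAMICS ON THE WHOLE TIME AXIS

In $\mathbb R^{p+n}$, set
$$e_u=(u^*,0),\quad e_v=(0,v^*),\quad w=(u_0,v_0),\quad V=\lambda(e_ue_v^\top+e_ve_u^\top).\tag{4}$$
For $z\notin[-E,E]$, define $\phi(z)$, with $|\phi|<1$, and $g_u,g_v$ by
$$z^2=1+c+\sqrt c\,(\phi+\phi^{-1}),\qquad g_u=\frac{1+\phi/\sqrt c}{z},\qquad g_v=\frac{1+\sqrt c\,\phi}{z}.\tag{5}$$
Let
$$\Pi_0=\mathrm{diag}(g_uI_p,\,g_vI_n),\qquad S=(I-V\Pi_0)^{-1},\qquad \Pi=\Pi_0S=(\Pi_0^{-1}-V)^{-1}.\tag{6}$$
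With integrals over a large circle, the learning curves are
$$\tilde q_h=\frac{\tilde a_h}{\sqrt{\tilde b}},\qquad \tilde a_h(t)=\frac1{2\pi i}\oint e^{tz}\,e_h^\top\Pi w\,dz,\qquad \tilde b(t)=\frac1{4\pi i}\oint e^{2tz}\,w^\top\Pi w\,dz.\tag{7}$$
They depend only on $(c,\lambda,\alpha_u,\alpha_v)$. Let $\bar q_h$ be the curve at the limiting parameters. It coincides with the curve of Zhuang & Song (2026), since both are the limit of $q_h(t)$ at fixed $t$.

**Theorem 1.** *(Convergence for All Times) If $d_\infty\le0$ or $\gamma_\infty\neq0$, then*
$$\sup_{t\ge0}|q_h(t)-\bar q_h(t)|\xrightarrow{a.s.}0.\tag{8}$$
*If $d_\infty>0$, $\gamma_\infty=0$ and the noise entries have a density, then this supremum almost surely has a positive lower limit.*

*Proof:* See Appendix B. □

**Theorem 2.** *(Error Bound) Under Assumption 3, simultaneously for all $t\ge0$,*
$$|q_h(t)-\tilde q_h(t)|\prec\frac{n^{-1/2}}{|d|+(1+t)^{-1/2}+n^{-1/3}}+\min\Big\{\sqrt{\max(d,0)},\ \frac1{\sqrt n\,|\gamma|}\Big\}.\tag{9}$$

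*Proof:* See Appendix C. □

**Remark 1.** *(Comparison with Zhuang & Song (2026))* Their two theorems let $n\to\infty$ first and $t\to\infty$ afterwards. By (8), the limits can be taken in any order outside the exceptional case. In that case their long-time limit is $0$, while the actual flow recovers the signal up to sign. Since (8) and (9) are uniform in $t$, they also apply at any data-dependent stopping time.

### 3.2 FLUCTUATIONS

Choose orthonormal vectors $f_1=e_u$, $f_2$ in $\mathbb R^p\oplus0$ and $f_3=e_v$, $f_4$ in $0\oplus\mathbb R^n$ whose span $\mathcal V$ contains $w$. Let $A_1,A_2,\dots$ be independent symmetric $4\times4$ matrices. Their entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ off it. Put $W(z)=\sum_{m\ge1}\phi(z)^mA_m$ and $\mathfrak s=\mathbb E(\sqrt nZ_{11})^3$. Define a symmetric matrix function on $\mathcal V$ by
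$$\mathcal G_{kl}=\begin{cases}c^{-1/2}g_uW_{kl},&k,l\le2,\\ g_vW_{kl},&k,l\ge3,\\ c^{-1/2}W_{kl}+\mathfrak s\,(g_ug_v)^2\,n^{-1}\langle f_k,\mathbf 1\rangle\langle f_l,\mathbf 1\rangle,&\text{otherwise.}\end{cases}\tag{10}$$
Let $\mathcal A_h$ and $\mathcal B$ be the two integrals in (7) with $S^\top\mathcal GS$ in place of $\Pi$. The fluctuation process is
$$\mathcal Q_h=\frac{\mathcal A_h}{\sqrt{\tilde b}}-\tilde q_h\frac{\mathcal B}{2\tilde b}.\tag{11}$$
The pair $(\mathcal Q_u,\mathcal Q_v)$ is Gaussian, and its covariance depends only on $(c,\lambda,\alpha_u,\alpha_v)$. It is centered if $\mathfrak s=0$.

**Theorem 3.** *(Functional Central Limit Theorem) Let Assumptions 3 and 4 hold, and fix $\varepsilon,T>0$. Let $I$ be one of the following intervals:*

- *$[0,T]$, with no further condition;*
- *$[0,n^{2/3-\varepsilon}]$, if $d\le0$ or $\gamma_\infty\ne0$;*
- *$[0,\infty)$, if $d\ge n^{-1/3+\varepsilon}$ and $\gamma_\infty\ne0$.*

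*There is $\delta>0$ and, for large $n$, a coupling of $Z$ with $(A_m)$ such that, with probability at least $1-n^{-\delta}$,*
$$\max_h\ \sup_{t\in I}\ \mu_t\,\big|\sqrt n\,(q_h(t)-\tilde q_h(t))-\mathcal Q_h(t)\big|\le n^{-\delta}.\tag{12}$$

*Proof:* See Appendix D. □

### 3.3 LARGE-TIME BEHAVIOR OF THE ERROR

Let $\mathrm{Err}_h(T)=\sup_{0\le t\le T}|q_h(t)-\tilde q_h(t)|$. For $d\ne0$, write
$$\hat x=\Pi(E)x=\big(\mathrm{diag}(\sqrt cI_p,I_n)-V\big)^{-1}x.$$
For $d>0$, the BBP overlaps are
$$q_u^\star=\sqrt{\frac{1-c\lambda^{-4}}{1+c\lambda^{-2}}},\qquad q_v^\star=\sqrt{\frac{1-c\lambda^{-4}}{1+\lambda^{-2}}}.$$

**Theorem 4.** *(Exact Size of the Error) Let Assumptions 3 and 4 hold, and fix $\varepsilon>0$.*

*(a) If $\gamma_\infty\ne0$, then with probability tending to one,*
$$n^{-\varepsilon}\le\sqrt n\,(|d|+n^{-1/3})\,\mathrm{Err}_h(\infty)\le n^{\varepsilon}.$$
*If also $d_\infty>0$, then $\sqrt n\,\mathrm{Err}_h(\infty)$ and its reciprocal are tight.*

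*(b) If $d_\infty<0$, $T_n\to\infty$ and $T_n\le n^{2/3-\varepsilon}$, then*
$$\frac{\sqrt n\ \mathrm{Err}_h(T_n)}{\varsigma_h\sqrt{2\log\log T_n}}\xrightarrow{\mathbb P}1,\qquad \varsigma_h^2=\|\hat e_h\|^2-\Big(\frac{16}{3\sqrt3}-1-\sqrt2\Big)\frac{\langle\hat e_h,\hat w\rangle^2}{\|\hat w\|^2}>0.$$

*(c) Let $d_\infty>0$ and $\gamma=O(n^{-1/2})$, and define $t_n$ by $t_n^{3/2}e^{2\Delta t_n}=n$. There are Gaussian variables $\Xi_n$, coupled with $Z$, with bounded means and variances $\asymp1$, such that for every $R>0$,*
$$\sup_{|s|\le R}\Big|q_h(t_n+s)-q_h^\star\frac{\Xi_ne^{\Delta s}}{\sqrt{1+\Xi_n^2e^{2\Delta s}}}\Big|\xrightarrow{\mathbb P}0.$$

*Proof:* See Appendix E. □

**Remark 2.** In the critical window $d=O(n^{-1/3})$, part (a) gives the error $n^{-1/6+o(1)}$. Part (b) shows that a time-uniform bound of order $n^{-1/2}$ is false below the threshold. In part (c), the escape occurs at time $(\log n-\frac32\log\log n)/(2\Delta)+O(1)$. The condition $\gamma=O(n^{-1/2})$ is also the scale produced by a uniformly random initial point.

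**Remark 3.** *(Comparison with Chen et al. (2026))* Their analysis allows discrete time and positive temperature, which we do not treat. For gradient flow, Theorems 2–4 add the subcritical phase, the critical window, matching lower bounds and the law of the error.

## 4 CONCLUSIONS

The deterministic learning curve is valid for all times except on one line of initial overlaps, and its error has a phase diagram of its own. Three questions remain. At or below the threshold, we bound the error after time $n^{2/3-\varepsilon}$ but do not identify its law. Theorem 3 does not cover localized vectors in non-Gaussian noise. Finally, we prove nothing about gradient descent with a fixed step size.

## REFERENCES

- J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
- Z. Bao, X. Ding, K. Wang. Singular vector and singular subspace distribution for the matrix denoising model. *Ann. Statist.* 49, 2021.
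- Z. Bao, D. Wang, Y. Zhu. Eigenvector distribution of random matrices under critical finite-rank deformations. arXiv:2605.30779, 2026.
- D. Barbier, P. H. de Freitas Pimenta, L. F. Cugliandolo, D. A. Stariolo. Finite size effects and loss of self-averageness in the relaxational dynamics of the spherical Sherrington–Kirkpatrick model. arXiv:2103.12654, 2021.
- A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19, 2014.
- A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin. On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164, 2016.
- A. Bodin, N. Macris. Rank-one matrix estimation: analytic time evolution of gradient descent dynamics. *COLT*, 2021.
- Y. Chen, G. Giapitzakis, Y. Shen. Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model. arXiv:2612.23526, 2026.
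- V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 2014.
- L. F. Cugliandolo, D. S. Dean. Full dynamical solution for a spherical spin-glass model. *J. Phys. A* 28, 1995.
- P. H. de Freitas Pimenta, D. A. Stariolo. Finite-size relaxational dynamics of a spike random matrix spherical model. arXiv:2305.19932, 2023.
- Y. V. Fyodorov, A. Perret, G. Schehr. Large time zero temperature dynamics of the spherical p=2-spin glass model of finite size. arXiv:1507.08520, 2015.
- A. Khorunzhy, B. Khoruzhenko, L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37, 1996.
- A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169, 2017.
- T. Liang, S. Sen, P. Sur. High-dimensional asymptotics of Langevin dynamics in spiked matrix models. arXiv:2204.04476, 2022.
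- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
- F. Yang. Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999, 2020.
- Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78, 1988.
- Z. Zhuang, S. Song. Gradient descent dynamics of rank-one matrix denoising. *ICLR*, 2026.

# APPENDIX

## A MATHEMATICAL TOOLS

Let
$$H_0=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad H=H_0+V,\qquad G_0=(z-H_0)^{-1},\qquad G=(z-H)^{-1}.$$
Write $\nu_{xy}$ for the spectral measure of $H$ in the directions $x,y$, and $(\sigma_1,\psi)$ for its top eigenpair. Since $V$ has one positive eigenvalue, Weyl's inequality shows that all other eigenvalues of $H$ are at most $\|Z\|$.

### A.1 EXACT SOLUTION OF THE FLOW

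**Lemma 1.** *We have*
$$q_h=a_h/\sqrt b,\qquad a_h(t)=e_h^\top e^{tH}w,\qquad b(t)=\tfrac12w^\top e^{2tH}w.\tag{13}$$
*For all $t\ge t_0\ge0$ and $s\in\mathbb R$,*
$$|q_h(t)|\le\sqrt2\,\nu_{e_he_h}([s,\infty))^{1/2}+\sqrt2\,e^{t_0s}\,b(t_0)^{-1/2}.\tag{14}$$

*Proof:* Let $(x_t,y_t)=e^{tH}w$. Both $\|x_t\|^2$ and $\|y_t\|^2$ start at $1$ and have derivative $2x_t^\top Xy_t$. Hence both equal $b(t)$, and differentiation shows that $(x_t,y_t)/\sqrt{b(t)}$ solves (2).

Split the spectral integral for $a_h$ at $s$ and apply Cauchy–Schwarz to each part. The upper part gives the first term of (14). The lower part gives $\sqrt2$ times the square root of
$$\frac{\int_{x<s}e^{2t(x-s)}\nu_{ww}(dx)}{\int_{x<s}e^{2t(x-s)}\nu_{ww}(dx)+\int_{x\ge s}e^{2t(x-s)}\nu_{ww}(dx)}.$$
This ratio is nonincreasing in $t$. At $t_0$ it is at most $e^{2t_0s}/b(t_0)$. □

### A.2 DETERMINISTIC ESTIMATES

Put $\ell=1+d$. From (5),
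$$\begin{gathered}g_ug_v=\phi/\sqrt c,\qquad g_u^{-1}=z-g_v,\qquad g_v^{-1}=z-cg_u,\\ z^2-E^2=\frac{\sqrt c\,(1-\phi)^2}{\phi},\qquad z^2-\theta^2=\frac{\sqrt c\,(1-\ell\phi)(\ell-\phi)}{\ell\phi}.\end{gathered}\tag{15}$$
In particular, $\Delta\asymp d^2$ for $d>0$. The matrix $S=I+V\Pi$ is the identity on $\{e_u,e_v\}^\perp$. In the basis $(e_u,e_v)$ it is
$$S=\frac1{1-\ell\phi}\begin{pmatrix}1&\lambda g_v\\ \lambda g_u&1\end{pmatrix}.\tag{16}$$

The functions $g_u,g_v$ are the Cauchy transforms of the symmetrized Marčenko–Pastur singular value laws. Thus $\Im\Pi<0$ on the upper half-plane and $z\Pi\to I$ at infinity. It follows that $\Pi(z)=\int(z-s)^{-1}\rho(ds)$ for a positive semidefinite matrix measure $\rho$ of total mass $I$. Formula (7) is (13) with $\rho$ in place of $\nu$, and the proof of (14) applies to it unchanged.

The support of $\rho$ lies in $[-E,E]$, together with $\pm\theta$ if $d>0$. Let $y_0=\min(1,\sqrt c)$. The identity $\Pi-\Pi^*=S^*(\Pi_0-\Pi_0^*)S$ shows that on $(E-y_0,E)$,
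$$\rho(ds)=\frac{|\Im\phi|}{\pi s}\,S^*\,\mathrm{diag}(c^{-1/2}I_p,\,c^{1/2}I_n)\,S\,ds,\qquad|\Im\phi|\asymp\sqrt{E-s},\tag{17}$$
with boundary values taken from above. For $d>0$, taking the residue with (15) and (16) gives $\rho(\{\theta\})=\tilde\psi\tilde\psi^\top$, where
$$\tilde\psi=\sqrt{\frac{\lambda^4-c}{2\lambda^2}}\Big(\frac{e_u}{\sqrt{\lambda^2+c}}+\frac{e_v}{\sqrt{\lambda^2+1}}\Big).$$
Hence $\sqrt2\langle\tilde\psi,e_h\rangle=q_h^\star\asymp\sqrt d$, and $\langle\tilde\psi,w\rangle$ is $\gamma$ times a positive factor of order $\sqrt d$.

Fix a large constant $C$. Let $\mathcal R$ be the set of $z$ such that $|z|\le C$, $|z-E-\Delta|\ge\Delta/2$, and $z$ is at distance at least $1/C$ from $\{0,-E,-E-\Delta\}$. Put $\mu(z)=|d|+|z-E|^{1/2}$.

**Lemma 2.** *On $\mathcal R$,*
$$\|S\|\lesssim1/\mu(z),\qquad\|Sw\|\asymp1+|\gamma|/\mu(z).\tag{18}$$
*In particular, $\rho$ has no atom at $E$.*

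*Proof:* We have $|\phi|\asymp1$ and $|1-\phi|\asymp|z-E|^{1/2}$. If $d\le0$, then $|1-\ell\phi|\ge|d|$ and $|1-\phi|\le|1-\ell\phi|+|d|$, so $|1-\ell\phi|\asymp\mu$. If $d>0$, the same argument gives $|\ell-\phi|\asymp\mu$. Then (15) yields
$$|1-\ell\phi|\asymp|z-\theta|/\mu(z).\tag{19}$$
This step does not use $|z-\theta|\ge\Delta/2$. That condition gives $|z-\theta|\asymp\Delta+|z-E|\asymp\mu^2$, so again $|1-\ell\phi|\asymp\mu$. The first bound follows.

Let $k=\alpha_u+\lambda g_v\alpha_v$. By (16), the component of $Sw$ in the span of $e_u,e_v$ is
$$\frac{k}{1-\ell\phi}(e_u+\lambda g_ue_v)+\alpha_ve_v.$$
Also $\|Sw\|\gtrsim1$, because $S^{-1}$ is bounded. Thus $\|Sw\|\asymp1+|k|/\mu$. Both $\lambda g_v$ and $\sqrt{(\lambda^2+c)/(\lambda^2+1)}$ equal $c^{1/4}+O(\mu)$. Therefore $k=\sqrt{\lambda^2+c}\,\gamma+O(\mu)$, which gives the second bound. □

Fix a constant $L>\lambda+E+2$. For $x>E$, let $\Gamma(x)$ be the boundary of the triangle $\{-L\le\Re z\le x-|\Im z|\}$. For bounded $x$ and $j\in\{1,2\}$,
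$$\oint_{\Gamma(x)}|e^{jtz}||dz|\lesssim e^{jtx}/\tau.$$
Set $\Gamma_t=\Gamma(E+2/\tau)$ if $\Delta\tau\le1$, and $\Gamma_t=\Gamma(E+1/(4\tau))$ otherwise. The first contour encloses the whole support of $\rho$, and the second omits only $\theta$. Both lie in $\mathcal R$, and $|z-E|\gtrsim1/\tau$ on them.

For $x,y\in\{e_u,e_v,w\}$ and $j\in\{1,2\}$, define
$$M^j_{xy}(t)=\frac1{2\pi i}\oint_{\Gamma_t}e^{jt(z-E)}\,x^\top G(z)y\,dz.$$
Define $\tilde M^j_{xy}$ and $\mathcal M^j_{xy}$ in the same way, with $\Pi$ and $S^\top\mathcal GS$ in place of $G$. Put $K_{e_h}=1/\mu_t$ and $K_w=1+|\gamma|/\mu_t$.

**Lemma 3.** *For all $t\ge0$,*
$$|\tilde M^j_{xy}|\lesssim\tau^{-3/2}K_xK_y,\qquad\tilde M^j_{ww}\asymp\tau^{-3/2}K_w^2.\tag{20}$$

*Proof:* By Cauchy–Schwarz we may take $x=y$. On $(E-y_0,E)$, use (17), (18) and
$$\int_0^{y_0}e^{-tr}\sqrt r\,dr\lesssim\tau^{-3/2},\qquad\int_0^{y_0}\frac{e^{-tr}\sqrt r}{d^2+r}\,dr\lesssim\frac{\tau^{-3/2}}{\mu_t^2}.$$
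The mass below $E-y_0$ contributes $O(e^{-y_0t})$. If the atom at $\theta$ is enclosed, then $d\lesssim\tau^{-1/2}\asymp\mu_t$. It then contributes $O(d)$ for $e_h$ and $O(d\gamma^2)$ for $w$, which is within the bound. For the lower bound, keep only the range $y_0/(2\tau)\le E-s\le y_0/\tau$. □

### A.3 RESULTS ON RANDOM MATRICES

Let $P_u,P_v$ be the projections onto the two blocks. Let $\mathcal E(z)$ be the compression of $G_0-\Pi_0$ to $\mathcal V$. Put $\kappa=|z^2-E^2|$, $\Psi=n^{-1/2}\kappa^{-1/4}$, and
$$\Omega_\varepsilon=\{z:\ n^{-2/3+\varepsilon}\le\kappa\le1/\varepsilon,\ \ \mathrm{dist}(z^2,[0,E^2])\ge\varepsilon\kappa\}.$$

**Lemma 4.** *(Known Results)*

*(i) Almost surely, $\|Z\|-E\to0$ and $\mathcal E\to0$ locally uniformly on $\mathbb C\setminus\mathbb R$.*

*(ii) Under Assumption 3, $|\|Z\|-E|\prec n^{-2/3}$. On $\Omega_\varepsilon$, for deterministic unit vectors $x,y$,*
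$$x^\top(G_0-\Pi_0)y\prec\Psi,\qquad\big|\tfrac1n\operatorname{tr}P_vG_0-g_v\big|+\big|\tfrac1n\operatorname{tr}P_uG_0-cg_u\big|\prec\frac1{n\kappa}.\tag{21}$$

Part (i) is Yin et al. (1988) together with Lemma 4 of Zhuang & Song (2026) and polarization. The norm bound in (ii) is Theorem 2.10 of Bloemendal et al. (2014).

The bounds (21) come from Theorem 3.6 of Knowles & Yin (2017), with identity covariance and spectral parameter $z^2$. For $\eta=|\Im z^2|\ge n^{-1+\varepsilon'}$, that theorem gives the errors $\sqrt{|\Im m|/(n\eta)}+1/(n\eta)$ and $1/(n\eta)$, where $m$ is the Marčenko–Pastur transform. On $\Omega_\varepsilon$ we have $|\Im m|/\eta\lesssim\kappa^{-1/2}$. To replace $1/(n\eta)$ by $1/(n\kappa)$, note that the errors are analytic and polynomially bounded on a disc of radius $\asymp\kappa$ around $z^2$, and apply the mean value inequality to their log-moduli.

We now add the spike. The space $\mathcal V$ is invariant under $\Pi_0$ and contains the range of $V$. We have $z-H=(I-VG_0)(z-H_0)$, and on $\mathcal V$ we have $I-V(\Pi_0+\mathcal E)=S^{-1}(I-SV\mathcal E)$. So if $z\notin\operatorname{spec}H_0$ and $\|SV\mathcal E\|<1$, then $z\notin\operatorname{spec}H$, and after compression to $\mathcal V$,
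$$G-\Pi=S^\top\mathcal E\,(I-SV\mathcal E)^{-1}S.\tag{22}$$
Under Assumption 3, on $\mathcal R\cap\Omega_\varepsilon$ we have $\|SV\mathcal E\|\prec n^{-1/2}\kappa^{-3/4}\le n^{-3\varepsilon/4}$. With high probability this set therefore contains no eigenvalue of $H$, and on it
$$x^\top(G-\Pi)y=(Sx)^\top\mathcal E(Sy)+O_\prec\big(n^{-3\varepsilon/4}\Psi\|Sx\|\|Sy\|\big).\tag{23}$$
For $\tau\lesssim n^{2/3-\varepsilon}$, the contour $\Gamma_t$ lies in some $\Omega_{\varepsilon'}$. Integrating (23) over it gives
$$|M^j_{xy}-\tilde M^j_{xy}|\prec\omega_t\,\tau^{-3/2}K_xK_y,\qquad\omega_t=n^{-1/2}\tau^{3/4}.\tag{24}$$

## B PROOF OF THEOREM 1

In this appendix, deterministic objects are taken at the limiting parameters. By Lemma 4(i) and (22), almost surely $\nu_{xy}\to\rho_{xy}$ weakly for $x,y\in\{e_u,e_v,w\}$, with uniformly bounded supports. By (13), $q_h\to\bar q_h$ uniformly on bounded intervals. It remains to treat large $t$.

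**Case I: $d_\infty\le0$.** Apply (14) with $s=E-r$ for a small $r>0$. By (17) and (18), $\rho_{e_he_h}([E-r,\infty))\lesssim\sqrt r$. By (20), $\tilde b(t_0)\gtrsim e^{2Et_0}(1+t_0)^{-3/2}$. Hence
$$\limsup_n\ \sup_{t\ge t_0}\big(|q_h(t)|+|\bar q_h(t)|\big)\lesssim r^{1/4}+(1+t_0)^{3/4}e^{-rt_0}.$$
Let $t_0\to\infty$ and then $r\to0$.

**Case II: $d_\infty>0$.** Only $\sigma_1$ can exceed $\|Z\|$. Weak convergence therefore forces $\sigma_1\to\theta$ and $\langle x,\psi\rangle\langle\psi,y\rangle\to\langle x,\tilde\psi\rangle\langle\tilde\psi,y\rangle$.

If $\gamma_\infty\ne0$, then (13) gives
$$q_h(t)=\operatorname{sgn}(\gamma_\infty)\,q_h^\star+o(1)+O(e^{-\Delta t/2})$$
uniformly in $t$. The same holds for $\bar q_h$, which proves (8).

If $\gamma_\infty=0$, the atom at $\theta$ does not contribute to (7), and (20) gives $\bar q_h(t)\to0$. On the other hand, the set of matrices $X$ with $\langle\psi,w\rangle=0$ is Lebesgue-null. Indeed, for a standard Gaussian matrix the top singular vectors are independent and uniform, up to a common sign. So if the noise has a density, then almost surely, for large $n$,
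$$\lim_{t\to\infty}|q_h(t)|=\sqrt2\,|\langle e_h,\psi\rangle|.$$
The right side tends to $q_h^\star>0$. □

## C PROOF OF THEOREM 2

Fix a small $\varepsilon>0$. It suffices to prove (9) with an extra factor $n^{2\varepsilon}$. Let $\tau_0=\min(n^{2/3-2\varepsilon},1/\Delta)$ and write $e=e_h$ in subscripts and inner products.

### C.1 TIMES WITH $\tau\le\tau_0$

With high probability, $\|H\|<L$, and by (22) the segment $[E+2/\tau,L]$ contains no eigenvalue of $H$. So $\Gamma_t$ encloses the whole spectrum, and
$$q_h=\sqrt2\,M^1_{ew}\big/\sqrt{M^2_{ww}}.\tag{25}$$
The same formula holds with tildes. By (20) and (24),
$$|q_h-\tilde q_h|\prec\omega_t\tau^{-3/4}/\mu_t=n^{-1/2}/\mu_t.$$
Since $\mu_t\ge n^{-1/3}$, this proves (9) in this range.

### C.2 AN A PRIORI BOUND FOR $\tau\ge\tau_0$

We claim that
$$|q_h(t)|+|\tilde q_h(t)|\prec\frac{\tau_0^{-3/4}}{|d|+\tau_0^{-1/2}}\qquad(\tau\ge\tau_0).\tag{26}$$
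If $\tau_0\le\log^2n$, this follows from $|q_h|,|\tilde q_h|\le\sqrt2$. Otherwise put $\tau_1=\tau_0/\log^2n$ and $t_i=\tau_i-1$, and apply (14) with $s=E-1/\tau_1$. By (20) and (24),
$$\nu_{ee}([s,\infty))\lesssim M^1_{ee}(t_1)\lesssim\tau_1^{-3/2}\mu_{t_1}^{-2},\qquad e^{t_0s}b(t_0)^{-1/2}\lesssim\tau_0^{3/4}e^{-\log^2n}.$$
The same bounds hold for $\rho$, and (26) follows.

If $\tau_0=n^{2/3-2\varepsilon}$, then (26) finishes the proof. We are left with the case $\tau>\tau_0=1/\Delta$. Here $d\gtrsim n^{-1/3+\varepsilon}$ and $\mu_t\asymp d$, and the right side of (26) is of order $\sqrt d$.

### C.3 THE OUTLIER

On the circle $\mathcal C=\{|z-\theta|=\Delta/2\}$ we have $\mu(z)\asymp d$ and $\Psi\asymp(nd)^{-1/2}$. By (23), for $k=0,1$,
$$\oint_{\mathcal C}(z-\theta)^k\,x^\top(G-\Pi)y\,dz\prec n^{-1/2}d^{3/2+2k}K_xK_y.\tag{27}$$
Take $x=y=e$ and put $\omega=n^{-1/2}d^{-3/2}\lesssim n^{-3\varepsilon/2}$. For $k=0$ the error is $O_\prec(d\omega)$, while the residue of $e^\top\Pi e$ is of order $d$. So $\mathcal C$ encloses an eigenvalue, which must be $\sigma_1$. Choosing the sign of $\psi$ and then using $k=1$, we get
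$$\langle\psi,e\rangle=\langle\tilde\psi,e\rangle(1+O_\prec(\omega)),\qquad|\sigma_1-\theta|\prec\Delta\omega.\tag{28}$$
For $1<\Delta\tau\le\log^2n$, the contour $\Gamma_t$ encloses every eigenvalue except $\sigma_1$. Hence
$$q_h=\sqrt2\,\frac{M^1_{ew}+\langle\psi,e\rangle Y}{\sqrt{M^2_{ww}+Y^2}},\qquad Y=\langle\psi,w\rangle\exp\big(t(\sigma_1-E)\big).\tag{29}$$
The same formula holds with tildes and with $\theta$ in place of $\sigma_1$.

Let $\varpi=\omega+(nd)^{-1/2}/|\gamma|$. The right side of (9) is at least of order $\sqrt d\min(1,\varpi)$. If $\varpi>n^{-\varepsilon}$, then (26) suffices. So assume $\varpi\le n^{-\varepsilon}$. Then (27) with $(x,y)=(e,w)$ gives
$$\langle\psi,w\rangle=\langle\tilde\psi,w\rangle(1+O_\prec(\varpi)).$$

In the range of (29), it follows that $Y=\tilde Y(1+O_\prec(\varpi))$. Also $\omega_t\prec\varpi$, and (20) gives $\tau^{-3/2}K_eK_w\lesssim(d\,\tilde M^2_{ww})^{1/2}$. By (24), the denominator in (29) has relative error $O_\prec(\varpi)$. After division by the deterministic denominator, the numerator has size $O(\sqrt d)$ and error $O_\prec(\sqrt d\,\varpi)$. Thus $|q_h-\tilde q_h|\prec\sqrt d\,\varpi$.

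Finally, let $\Delta\tau\ge\log^2n$. The gap below $\sigma_1$ is at least $\Delta/4$, and $|\langle\psi,w\rangle|\asymp\sqrt d\,|\gamma|\ge n^{-1/2}$. Therefore
$$q_h=\sqrt2\operatorname{sgn}(\gamma)\langle\psi,e\rangle+O(n^{-10}),\qquad\tilde q_h=\sqrt2\operatorname{sgn}(\gamma)\langle\tilde\psi,e\rangle+O(n^{-10}).\tag{30}$$
Together with (28), this completes the proof. □

## D PROOF OF THEOREM 3

### D.1 GAUSSIAN COUPLING OF THE RESOLVENT

**Proposition 1.** *Under Assumptions 3 and 4, for every small $\varepsilon>0$ there are $\delta>0$ and a coupling such that, with probability at least $1-n^{-\delta}$,*
$$\sup_{\Omega_\varepsilon}\kappa^{1/4}\|\sqrt n\,\mathcal E-\mathcal G\|\le n^{-\delta}.$$

*Proof:* In this proof $G$ stands for $G_0$, $G_{xy}=x^\top Gy$, and a prime denotes evaluation at $z'$. For Gaussian noise, we may rotate the $f_k$ within their blocks without changing the law of $\mathcal E$. So in all cases there is $\beta=n^{-\varepsilon_1}$, with $\varepsilon_1>0$, such that $\|f_k\|_\infty\le\beta$ and $\Psi+n^{-1/2}\kappa^{-3/4}\le\beta$ on $\Omega_\varepsilon$.

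**Step 1: products of two resolvents.** Let $\Theta=\phi\phi'/(1-\phi\phi')$, the covariance kernel of an off-diagonal entry of $W$. Replacing $\phi$ by $\phi/|\phi|$ in (5) moves $z^2$ into $[0,E^2]$, by a distance $\lesssim(1-|\phi|)|1-\phi|$. On $\Omega_\varepsilon$ this gives $1-|\phi|\gtrsim\sqrt\kappa$, so
$$|\Theta|\lesssim\max(\kappa,\kappa')^{-1/2}.\tag{31}$$
Gaussian tails and Cauchy's formula then give $\|\mathcal G\|\prec\kappa^{-1/4}$ on every $\Omega_\varepsilon$.

We claim that, after compression to $\mathcal V$ and up to errors $O_\prec(\beta(\kappa\kappa')^{-1/4})$,
$$GP_vG'\approx\frac\Theta c\Big(P_u+\frac{P_v}{g_ug_u'}\Big),\qquad GP_uG'\approx\Theta\Big(\frac{P_u}{c\,g_vg_v'}+P_v\Big).\tag{32}$$
Put $\xi=z^2$, $Q=(\xi-ZZ^\top)^{-1}$ and $\underline Q=(\xi-Z^\top Z)^{-1}$. The blocks of $G$ are $zQ$, $QZ$, $Z^\top Q$ and $z\underline Q$. So the two diagonal blocks and the upper right block of $GP_vG'$ are
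$$\frac{\xi Q-\xi'Q'}{\xi'-\xi},\qquad zz'\,\frac{\underline Q-\underline Q'}{\xi'-\xi},\qquad z'\,\frac{QZ-Q'Z}{\xi'-\xi}.$$
The last block, and the blocks of $GP_uG'$, have the same form. Substituting $\Pi_0$ for $G$ gives the right sides of (32), by (15) and the identity $\xi'-\xi=\sqrt c\,(\phi-\phi')/\Theta$.

For the errors, suppose $\kappa\le\kappa'$. The divided differences of the errors in (21) are $O_\prec(\Psi/\kappa')$. This is immediate if $|\xi-\xi'|\ge\varepsilon\kappa'/10$. Otherwise it follows from Cauchy's estimate on a larger domain $\Omega_{\varepsilon'}$. Since $\Psi/\kappa'\le\beta(\kappa\kappa')^{-1/4}$, (32) follows.

**Step 2: a Stein identity.** Take $J\le n$ indices $\iota=(k,l,z)$ with $k\le l$, $z\in\Omega_\varepsilon$ and $|\Im z|\ge n^{-2}$, forming a set closed under $z\mapsto\bar z$. Put
$$F_\iota=\mathcal E_{kl}(z)/\Psi,\qquad N_\iota=\kappa^{1/4}\mathcal G_{kl}(z).$$
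Each of $F$ and $N$ has $J$ real coordinates. Let $\Phi$ and its partial derivatives up to order three be bounded by $1$. We show that
$$\mathbb E(F_\iota-\mathbb EN_\iota)\Phi(F)=\sum_{\iota'}\operatorname{Cov}(N_\iota,N_{\iota'})\,\mathbb E\,\partial_{\iota'}\Phi(F)+O_\prec(J^3\beta).\tag{33}$$
Here the covariance is bilinear and $\partial_{\iota'}$ is the Wirtinger derivative.

Let $x=f_k$ with $k\le2$, and let $y=f_l$. Let $i$ run over the first block and $j$ over the second, and put $U_j=G_{jy}/\Psi$. By (15), $G-\Pi_0=\Pi_0(H_0-g_vP_u-cg_uP_v)G$. Hence
$$F_\iota=g_u\Big(\sum_{i,j}x_iZ_{ij}U_j-g_vG_{xy}/\Psi\Big).\tag{34}$$
Write $\partial=\partial/\partial Z_{ij}$, so that $\partial G_{ab}=G_{ai}G_{jb}+G_{aj}G_{ib}$. For $f=U_j\Phi(F)$, Taylor's formula gives the cumulant expansion
$$\mathbb EZ_{ij}f=\frac1n\mathbb E\partial f+\frac{\mathfrak s}{2n^{3/2}}\mathbb E\partial^2f+O\big(n^{-2}\,\mathbb E\sup|\partial^3f|\big)+O(n^{-10}).$$
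The supremum is over the values $|Z_{ij}|\le n^{-1/2+\varepsilon_1/2}$.

Put $r_a=1+\sqrt n\sum_k|f_k(a)|$. Then $\sum_ar_a^2\lesssim n$, $r_a\lesssim\beta\sqrt n$ and $|x_i|\le r_i/\sqrt n$. By (21), the entries of $G$ are $O_\prec(1)$ and $G_{af_k}\prec\min(\Psi r_a,\beta)$. By the resolvent identity, these bounds persist when $Z_{ij}$ ranges over the interval above. Exceptional events do not affect expectations, since $\|G\|\le n^2$.

Let $r_-$ and $r_+$ be the smaller and the larger of $r_i,r_j$. For $m\le3$,
$$U_j\prec r_j,\qquad\partial^mU_j\prec r_+,\qquad\partial F_{\iota'}\prec\beta r_-,\qquad\partial^mF_{\iota'}\prec\beta r_+.$$
By the chain rule,
$$\partial\Phi\prec J\beta r_-,\qquad\partial^2\Phi\prec J^2\beta r_ir_j,\qquad\partial^3\Phi\prec J^3r_ir_jr_+.$$
Consequently,
$$r_i\,|\partial^2f-\Phi\,\partial^2U_j|\prec J^2\beta\,r_i^2r_j^2,\qquad r_i\,|\partial^3f|\prec J^3\beta\sqrt n\,r_i^2r_j^2.$$
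After summing over $i$ and $j$, these terms contribute $O_\prec(J^3\beta)$. Three terms remain.

*The term $\Phi\,\partial U_j$.* By (21), (31) and (32),
$$\frac1n\sum x_i\partial U_j=\frac{(\operatorname{tr}P_vG)\,G_{xy}+x^\top GP_vGy}{n\Psi}=\frac{g_vG_{xy}}\Psi+O_\prec(\beta).$$
This cancels the last term of (34).

*The term $\Phi\,\partial^2U_j$.* Since $G_{ij}\prec\Psi$ and $G_{ii}G_{jj}=g_ug_v+O_\prec(\Psi)$, we have $\frac12\partial^2U_j=g_ug_vU_j+O_\prec(\Psi r_+)$. By (21), $\sum_jG_{jy}=g_v\langle P_v\mathbf 1,y\rangle+O_\prec(\sqrt n\,\Psi)$. So
$$\frac{g_u\mathfrak s}{2n^{3/2}}\sum x_i\partial^2U_j=\mathbb EN_\iota+O_\prec(\beta).$$

*The term $U_j\,\partial\Phi$.* If $\iota'$ corresponds to $(x',y',z')$, the coefficient of $\partial_{\iota'}\Phi$ is
$$\frac{g_u}n\sum x_iU_j\partial F_{\iota'}=g_u(\kappa\kappa')^{1/4}\big(G'_{xx'}\,y^\top GP_vG'y'+G'_{xy'}\,y^\top GP_vG'x'\big).$$
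By (21), (31), (32) and (10), this equals $\operatorname{Cov}(N_\iota,N_{\iota'})+O_\prec(\beta)$.

This proves (33) for $k\le2$. For $k\ge3$, exchange the two blocks and use the second formula in (32).

**Step 3: the coupling.** Pass to real coordinates and subtract $\mathbb EN$ from both vectors. Take $N$ independent of $F$. Let $\Upsilon$ have partial derivatives of orders one to four bounded by $1$. Differentiate $\mathbb E\Upsilon(\sqrt sF+\sqrt{1-s}N)$ in $s$. Apply (33) conditionally on $N$, and Gaussian integration by parts conditionally on $F$. The covariance terms cancel, and integration over $s$ gives
$$|\mathbb E\Upsilon(F)-\mathbb E\Upsilon(N)|\prec J^4\beta.$$

Put $\varrho=\beta^{1/20}$. Choose the points so that every $z\in\Omega_\varepsilon$ is within $\varrho\kappa(z)$ of one of them. A dyadic decomposition in $\kappa$ shows that $J\lesssim\varrho^{-2}\log n$ suffices.

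For a Borel set $B$, let $B^\varrho$ be its $\varrho$-neighborhood in the maximum norm. Convolve the indicator of $B^\varrho$ with the law $\mathcal N(0,\varrho^4I)$. The result has derivatives $O(\varrho^{-8})$ up to order four. It lies between the indicators of $B$ and $B^{2\varrho}$, up to an error $2J\exp(-\varrho^{-2}/2)$. Since $J^4\varrho^{-8}\beta\prec\varrho^4$, for large $n$ we get
$$\mathbb P(F\in B)\le\mathbb P(N\in B^{2\varrho})+\varrho\qquad\text{for all }B.$$
By the theorem of Strassen (1965), there is a coupling with $\mathbb P(\|F-N\|_\infty>2\varrho)\le\varrho$.

By Cauchy's estimate, the $z$-derivatives of $\sqrt n\,\mathcal E$ and $\mathcal G$ are $O_\prec(\kappa^{-5/4})$. So passing from the net to all of $\Omega_\varepsilon$ costs $O_\prec(\varrho)$. □

### D.2 LINEARIZATION

Below, $\delta$ may decrease from line to line. By (23) and Proposition 1,
$$\sqrt n\,x^\top(G-\Pi)y=(Sx)^\top\mathcal G(Sy)+O\big(n^{-\delta}\kappa^{-1/4}\|Sx\|\|Sy\|\big).\tag{35}$$
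Note that (11) is the differential of the map $(a,b)\mapsto a/\sqrt b$. For $I=[0,T]$, it therefore suffices to integrate (35) over $|z|=L$. For the other two intervals we distinguish three ranges of time.

**Range $\Delta\tau\le1$.** Here $\tau\lesssim n^{2/3-\varepsilon}$. Integration over $\Gamma_t$ gives
$$\sqrt n\,(M^j_{xy}-\tilde M^j_{xy})=\mathcal M^j_{xy}+O(n^{-\delta}\tau^{-3/4}K_xK_y).$$
Expand (25) to first order, using (20) and (24). After multiplication by $\sqrt n$, the linear term is $\mathcal Q_h+O(n^{-\delta}/\mu_t)$ and the remainder is $O_\prec(\omega_t/\mu_t)$. This proves (12) in this range.

**Range $1<\Delta\tau\le\log^2n$.** From here on, $\gamma_\infty\ne0$ and $d\gtrsim n^{-1/3+\varepsilon/2}$. We use the contour $\Gamma(\theta+1/\tau)$, which encloses the whole spectrum by (28). On it, (19) gives $\|S\|\lesssim\log^2n/\mu(z)$, so (35) remains valid, and $\kappa\gtrsim d^2$. Thus
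$$\sqrt n\,(a_h-\tilde a_h)=\mathcal A_h+O(n^{-\delta}d^{-1/2}e^{t\theta}),\qquad\mathcal A_h\prec d^{-1/2}e^{t\theta}.$$
The same holds for $b$ and $\mathcal B$, with $e^{2t\theta}$. The atom at $\theta$ gives $\tilde b\gtrsim de^{2t\theta}$, and (26) gives $\tilde q_h\prec\sqrt d$. Expanding $a_h/\sqrt b$ now gives (12), with remainder $O_\prec(\omega/d)$.

**Range $\Delta\tau\ge\log^2n$.** By (30), $\sqrt n(q_h-\tilde q_h)$ is constant in this range up to $O(n^{-9})$. It suffices to show the same for $\mathcal Q_h$. Write $\mathcal A_h$ and $\mathcal B$ as the residue at $\theta$ plus an integral over $\Gamma(E+\Delta/2)$. The residue of $S$ at $\theta$ is $V\tilde\psi\tilde\psi^\top$. With $\Lambda=(V\tilde\psi)^\top\mathcal G(\theta)V\tilde\psi$, the two residues are
$$e^{t\theta}\big(C_1+t\Lambda\langle\tilde\psi,e_h\rangle\langle\tilde\psi,w\rangle\big),\qquad e^{2t\theta}\big(C_2+t\Lambda\langle\tilde\psi,w\rangle^2\big),$$
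where $C_1,C_2$ do not depend on $t$. The terms linear in $t$ cancel in (11). Let $\|\mathcal G\|_*$ be the maximum of $\|\mathcal G\|$ on $\mathcal C\cup\Gamma(E+\Delta/2)$. Then for all $t\ge0$,
$$|\mathcal Q_h(\infty)|\lesssim d^{-C}\|\mathcal G\|_*,\qquad|\mathcal Q_h(t)-\mathcal Q_h(\infty)|\lesssim d^{-C}\tau e^{-\Delta t/2}\|\mathcal G\|_*.\tag{36}$$
The last bound is $O(n^{-9})$ in the present range. □

## E PROOF OF THEOREM 4

For large $t$ we substitute $z=E+\zeta/t$ on $\Gamma_t$. By (15),
$$\phi=1-c_0\sqrt{\zeta/t}+O(|\zeta|/t),\qquad c_0=(2E/\sqrt c)^{1/2}.$$
The limits below pass under the integrals by (18), (31) and the decay of $e^{\zeta}$.

### E.1 PART (a)

The upper bound is Theorem 2. For $d_\infty>0$, tightness of $\sqrt n\,\mathrm{Err}_h(\infty)$ follows from (12) and (36). For the lower bounds, take $\varepsilon$ small. Passing to subsequences, we may assume that one of the following cases holds for all $n$.

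**Case $|d|\ge n^{-\varepsilon/2}$.** Expanding (10) at infinity gives
$$\mathcal Q_h'(0)=(e_h-\alpha_hP_hw)^\top A_1(I-P_h)w,$$
which has variance $1-\alpha_h^2$. So at the limiting parameters, $\mathcal Q_h(t)$ has positive variance at some fixed $t\le1$. By Theorem 3, $(\sqrt n\,\mathrm{Err}_h(1))^{-1}$ is tight. This gives both lower bounds in this case.

**Case $|d|<n^{-\varepsilon/2}$.** Take $t=n^{-\varepsilon/2}(|d|+n^{-1/3})^{-2}$. Then $t\to\infty$ and $d\sqrt t\to0$. Put $k_x=\langle x,e_u+c^{1/4}e_v\rangle$. Since $\gamma_\infty\ne0$, we have $|k_w|\asymp1$. By (16),
$$t^{-1/2}Sx=\frac{k_x(e_u+c^{-1/4}e_v)}{c_0\sqrt\zeta}+o(1),\qquad t^{-1/2}x^\top\Pi y=\frac{k_xk_y}{c_0\sqrt{c\zeta}}+o(1).$$
Therefore $\tilde M^j_{xy}\sim k_xk_y/(c_0\sqrt{\pi cjt})$ and $|\tilde q_h(t)|\asymp t^{-1/4}$.

For $m=r\sqrt t$ with $r\le1$, the coefficient of $(A_m)_{11}$ in $\mathcal M^j_{xy}$ is, uniformly in $r$,
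$$\frac{k_xk_y}{c\,c_0^2}\cdot\frac1{2\pi i}\int e^{j\zeta-c_0r\sqrt\zeta}\,\frac{d\zeta}\zeta+o(1)=\frac{k_xk_y}{c\,c_0^2}\operatorname{erfc}\Big(\frac{c_0r}{2\sqrt j}\Big)+o(1).$$
Its coefficient in $\mathcal Q_h(t)$ is thus
$$\tilde q_h(t)\,\frac{\sqrt{\pi t}}{c_0\sqrt c}\Big[\operatorname{erfc}\Big(\frac{c_0r}2\Big)-\frac1{\sqrt2}\operatorname{erfc}\Big(\frac{c_0r}{2\sqrt2}\Big)+o(1)\Big].$$
The bracket is bounded below by a positive constant for small $r$. So order $\sqrt t$ independent Gaussians enter with coefficients of order $t^{1/4}$, and $\operatorname{Var}\mathcal Q_h(t)\gtrsim t$.

Hence $|\mathcal Q_h(t)|\ge\sqrt t/\log n$ with probability tending to one. By (12), the approximation error at this time is $O(n^{-\delta}\sqrt t)$. The lower bound follows.

### E.2 PART (b)

By Theorem 3, it suffices to study $\sup_{t\le T_n}|\mathcal Q_h(t)|$, where
$$\mathcal Q_h=\sqrt{\frac2{\tilde M^2_{ww}}}\Big(\mathcal M^1_{e_hw}-\frac{\tilde M^1_{e_hw}}{2\tilde M^2_{ww}}\,\mathcal M^2_{ww}\Big).\tag{37}$$
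Now $S$ is continuous at $E$, and $\Pi_0(E)=\mathrm{diag}(c^{-1/2}I_p,I_n)$. Put $C_0=1/(2\sqrt\pi c_0)$. As $t\to\infty$, uniformly in large $n$, (17) gives
$$t^{3/2}\tilde M^j_{xy}=2C_0\,j^{-3/2}\langle\hat x,\hat y\rangle+o(1).\tag{38}$$
At $z=E$, the factor multiplying $W_{kl}$ in (10) is $\Pi_0(E)_{kk}\Pi_0(E)_{ll}$. Moreover,
$$t^{-1/2}\Theta=\frac1{c_0(\sqrt\zeta+\sqrt{\zeta'})}+o(1)=\frac1{\pi c_0}\int_0^\infty\frac{\sqrt r\,dr}{(\zeta+r)(\zeta'+r)}+o(1).$$
Integrating in $\zeta$ and $\zeta'$ yields
$$t^{3/2}\operatorname{Cov}(\mathcal M^j_{xy},\mathcal M^{j'}_{x'y'})=\frac{C_0}{(j+j')^{3/2}}\big(\langle\hat x,\hat x'\rangle\langle\hat y,\hat y'\rangle+\langle\hat x,\hat y'\rangle\langle\hat y,\hat x'\rangle\big)+o(1).$$
Substituting into (37), we obtain
$$\operatorname{Var}\mathcal Q_h(t)=\|\hat e_h\|^2+\Big(1-\frac{16}{3\sqrt3}+\sqrt2\Big)\frac{\langle\hat e_h,\hat w\rangle^2}{\|\hat w\|^2}+o(1)=\varsigma_h^2+o(1).$$
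Since $16/(3\sqrt3)-1-\sqrt2<1$, we have $\varsigma_h\asymp1$.

For $t\le t'$, the bounds (20) and (31) also give
$$|\mathbb E\mathcal Q_h(t)|\lesssim1,\qquad|\operatorname{Cov}(\mathcal Q_h(t),\mathcal Q_h(t'))|\lesssim(\tau/\tau')^{1/4},\qquad\operatorname{Var}\big(\tau\,\partial_t\mathcal Q_h(t)\big)\lesssim1.$$
For the last bound, note that $\tau\partial_t$ inserts a factor $j\tau(z-E)$ into the contour integrals and $j\tau(s-E)$ into the integrals against $\rho$. The exponential absorbs these factors.

View $\mathcal Q_h$ as a process in $\log\tau$. On each unit interval its expected supremum is bounded. The Borell–TIS inequality and a union bound over $O(\log T_n)$ intervals give the upper bound $(\varsigma_h+o_{\mathbb P}(1))\sqrt{2\log\log T_n}$.

For the lower bound, fix $\eta>0$ and sample $\log\tau$ at the positive multiples of a large constant. This gives order $\log T_n$ Gaussian variables whose pairwise differences have variance at least $2(1-\eta)^2\varsigma_h^2$. By the Sudakov–Fernique inequality and Gaussian concentration, their maximum is at least $(1-\eta-o_{\mathbb P}(1))\,\varsigma_h\sqrt{2\log\log T_n}$. Let $\eta\to0$.

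### E.3 PART (c)

The polar part of $Sw$ at $\theta$ is $V\tilde\psi\langle\tilde\psi,w\rangle/(z-\theta)$, which is $O(n^{-1/2})$ on $\mathcal C$. Let $w_\theta$ be the value of the regular part at $\theta$. Integrate (35) over $\mathcal C$ with $(x,y)=(e_h,w)$, and divide by $\langle\psi,e_h\rangle$ using (28). This gives
$$\sqrt n\,\langle\psi,w\rangle=\sqrt n\,\langle\tilde\psi,w\rangle+(V\tilde\psi)^\top\mathcal G(\theta)\,w_\theta+o_{\mathbb P}(1).\tag{39}$$
The Gaussian variable on the right has bounded mean and variance. Its variance is also bounded below. Indeed, $|\langle w_\theta,f_2\rangle|=\sqrt{1-\alpha_u^2}$ and $\langle V\tilde\psi,f_2\rangle=0$, so $(A_1)_{12}$ enters with a coefficient of order one. Let $\Xi_n$ be this variable divided by $\sqrt{B_0}$, where $B_0=2^{-1/2}C_0\|\hat w\|^2\asymp1$.

The proof of (38) used only the continuity of $S$ at $E$, so it applies here. For $t=t_n+s$ with $|s|\le R$, it combines with (20) and (24) to give
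$$M^2_{ww}=B_0\,t^{-3/2}(1+o_{\mathbb P}(1)),\qquad M^1_{e_hw}\big/\sqrt{M^2_{ww}}=o_{\mathbb P}(1).$$
By (28), (39) and the definition of $t_n$, we have $Y/\sqrt{M^2_{ww}}=\Xi_ne^{\Delta s}+o_{\mathbb P}(1)$, uniformly in $|s|\le R$. Substituting into (29) proves the claim. □
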